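\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\title[Convergence rates of normal extremes]{\bf A short proof of the exact convergence rates of normal extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_{(n)}$ be the largest of $n$ independent standard normal variables, and let $Y_n=a_n(X_{(n)}-b_n)$, where
\[
a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log(4\pi\log n)}{2a_n}.
\]
Lei, Ma and Tian found the exact rate at which $Y_n$ approaches the Gumbel law in the uniform distance, the $W_1$ distance, total variation, Kullback--Leibler divergence and Fisher information.

This note gives a short, self-contained proof of all five rates, with relative error $O(1/\log\log n)$. They follow from one first-order estimate of the log-likelihood ratio, valid on the whole real line, and one tangent line to the log-density. We also apply the argument to other norming constants, Hall's among them.
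\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60F05, 62G32.

\section{Introduction}

Consider independent standard normal variables $X_1,X_2,\dots$ and their maximum $X_{(n)}=\max_{1\le i\le n}X_i$. The theory of Fisher and Tippett \cite{FT} and Gnedenko \cite{Gn} places the normal law in the domain of attraction of the Gumbel distribution $\Lambda(x)=e^{-e^{-x}}$. More precisely, with the classical constants
\begin{equation}\label{classical}
a_n=\sqrt{2\log n}\quad\text{and}\quad b_n=\sqrt{2\log n}-\frac{\log\sqrt{4\pi\log n}}{\sqrt{2\log n}},
\end{equation}
the law $\mathcal L(Y_n)$ of $Y_n=a_n(X_{(n)}-b_n)$ tends weakly to $\Lambda$.

This convergence is slow. Hall \cite{Hall} showed that the best uniform rate available under linear norming has order $1/\log n$, and Nair \cite{Nair} studied the asymptotics of the distribution and of the moments. The constants \eqref{classical} do slightly worse: by Leadbetter, Lindgren and Rootz\'en \cite[(2.4.8)]{LLR}, for each fixed $x$,
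\[
\mathbb P(Y_n\le x)-\Lambda(x)\sim \Lambda'(x)\,\frac{(\log\log n)^2}{16\log n}.
\]
For more general samples, de Haan and Resnick \cite{dHR} obtained uniform and total variation rates under a second-order von Mises condition, and Johnson \cite{Jo} gave sufficient conditions for convergence in relative entropy.

The work closest to this note is that of Lei, Ma and Tian \cite{LMT}. They determined the exact rate for $Y_n$ in the uniform distance (the Berry--Esseen bound) and in four other senses, which we now recall. Let $\mu,\nu$ have distribution functions $F_\mu,F_\nu$ and smooth positive densities $f,g$.
\begin{itemize}
\item Wasserstein distance: $\displaystyle W_1(\mu,\nu)=\int_{\mathbb R}|F_\mu-F_\nu|\,dx$.
\item Total variation: $\displaystyle \|\mu-\nu\|_{\rm TV}=\int_{\mathbb R}|f-g|\,dx$.
\item Kullback--Leibler divergence: $\displaystyle D_{\rm KL}(\mu|\nu)=\int_{\mathbb R}f\log\frac fg\,dx$.
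\item Fisher information:
\[
I(\mu|\nu)=\int_{\mathbb R}\big[(\sqrt{f/g})'\big]^2g\,dx=\frac14\int_{\mathbb R}\Big[\Big(\log\frac fg\Big)'\Big]^2f\,dx.
\]
\end{itemize}

Our aim is a simpler proof of their main result, \cite[Theorem 1]{LMT}. That result is the following statement with $o(1)$ in place of $O(\rho_n)$.

\begin{thm}\label{main}
Let $X_1,X_2,\dots$ be i.i.d.\ standard normal, and let $Y_n=a_n(X_{(n)}-b_n)$ with $a_n,b_n$ as in \eqref{classical}. Put $\rho_n=1/\log\log n$. Then, as $n\to\infty$,
\begin{align*}
\sup_{x\in\mathbb R}|\mathbb P(Y_n\le x)-\Lambda(x)|&=\frac{(\log\log n)^2}{16e\log n}\,(1+O(\rho_n));\\
W_1(\mathcal L(Y_n),\Lambda)&=\frac{(\log\log n)^2}{16\log n}\,(1+O(\rho_n));\\
\|\mathcal L(Y_n)-\Lambda\|_{\rm TV}&=\frac{(\log\log n)^2}{8e\log n}\,(1+O(\rho_n));\\
D_{\rm KL}(\mathcal L(Y_n)|\Lambda)&=\frac{(\log\log n)^4}{512(\log n)^2}\,(1+O(\rho_n));\\
I(\mathcal L(Y_n)|\Lambda)&=\frac{(\log\log n)^4}{512(\log n)^2}\,(1+O(\rho_n)).
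\end{align*}
\end{thm}

The proof in \cite{LMT} expands Mills' ratio on a window that grows with $n$ and estimates the tails separately. For the divergence it also needs a second-order expansion of the density and a moment computation in which the first-order terms cancel. None of these steps is needed here. We show that, to first order and on all of $\mathbb R$, the log-likelihood ratio is that of a Gumbel law translated to the left by $\delta\sim(\log\log n)^2/(16\log n)$. The five rates then come out as
\[
\delta/e,\qquad \delta,\qquad 2\delta/e,\qquad \delta^2/2,\qquad \delta^2/2 .
\]

Several ingredients are known. The exact formulas for the density, the log-likelihood ratio and its derivative appear in \cite{LMT}, and we rederive them. Recovering a law by integrating its reversed hazard rate from $+\infty$ is the viewpoint of \cite{Jo}. Exponential envelopes for convergent log-concave densities are a standard tool, see \cite{CS}. The locally quadratic behaviour of the divergence is classical \cite{Ku}. The simplification comes from the global estimate in Lemma \ref{ratio}. No result of the cited works is used in the proofs.

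Section 2 contains three lemmas, and Section 3 deduces Theorem \ref{main} from them. Section 4, which is not needed for Theorem \ref{main}, treats other norming constants.

We keep the following conventions.
\begin{itemize}
\item $\phi$ and $\Phi$ are the standard normal density and distribution function, and $f_n$ and $F_n$ are those of $Y_n$.
\item $\lambda(x)=e^{-x-e^{-x}}$ is the Gumbel density, so that $\lambda'=(e^{-x}-1)\lambda$.
\item $w(x)=1+x^2+e^{-2x}$.
\item $A=O(B)$ and $A\lesssim B$ both mean that $|A|\le CB$ for all $n\ge n_0$ and \emph{all} $x\in\mathbb R$, where $C$ and $n_0$ do not depend on $n$ or $x$.
\end{itemize}

\section{Preliminaries}

Suppressing the index $n$, we write
\[
a=\sqrt{2\log n},\qquad c=\log(\sqrt{2\pi}\,a),\qquad \delta=\frac{c^2}{2a^2},\qquad \varepsilon=\frac{c}{a^2}.
\]
Since $2c=\log\log n+\log(4\pi)$, we have
\begin{equation}\label{sizes}
\delta=\frac{(\log\log n)^2}{16\log n}(1+O(\rho_n)),\qquad \delta^2+\frac1n\lesssim\varepsilon\lesssim\rho_n\delta .
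\end{equation}
Next set
\[
u=b_n+\frac xa=a+\frac{x-c}{a},\qquad P(x)=\Phi(u),\qquad q(x)=\frac{(u-a)^2}{2}=\frac{(x-c)^2}{2a^2}.
\]
Expanding the last square gives
\begin{equation}\label{q}
|q-\delta|+|q'|\lesssim\varepsilon(1+x^2).
\end{equation}
Because $u^2/2=\log n+x-c+q$ and $F_n=P^n$, we have the exact formulas
\begin{equation}\label{exact}
nP'=\frac na\,\phi(u)=e^{-x-q},\qquad f_n=e^{-x-q}P^{n-1}.
\end{equation}
The log-likelihood ratio is therefore
\[
L:=\log\frac{f_n}{\lambda}=H-q,\qquad\text{where}\quad H=e^{-x}+(n-1)\log P .
\]

\begin{lem}\label{ratio}
On the whole real line,
\[
L'=-\delta e^{-x}+O(\varepsilon w)\quad\text{and}\quad L=\delta(e^{-x}-1)+O(\varepsilon w).
\]
In particular, $|L|+|L'|\lesssim\delta w$.
\end{lem}

\begin{proof}
For $n\ge3$ and all $x$,
\begin{equation}\label{two}
1-P\le\frac{e^{-x}}{n}\quad\text{and}\quad e^{-q}\le 2P .
\end{equation}
The first inequality follows by integrating $nP'(y)\le e^{-y}$ over $(x,\infty)$. The second is clear if $u\ge0$, as then $P\ge1/2$. If $u<0$, then
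\[
P\ge\int_{u-a}^u\phi(s)\,ds\ge a\,\phi(u-a)=\frac{a}{\sqrt{2\pi}}\,e^{-q}\ge\frac12e^{-q}.
\]

Now differentiate $H$, using \eqref{exact}:
\begin{equation}\label{key}
e^{x}H'=\Big(1-\frac1n\Big)\frac{e^{-q}}{P}-1=(e^{-q}-1)+\frac{e^{-q}}{P}\Big(1-P-\frac1n\Big).
\end{equation}
As $q\ge0$, the first term on the right is $-q+O(q^2)$, which equals $-\delta+O(\varepsilon(1+x^4))$ by \eqref{sizes} and \eqref{q}. By \eqref{two}, the second term is at most $2(e^{-x}+1)/n$ in absolute value. Hence
\[
H'=-\delta e^{-x}+O\big(\varepsilon(e^{-x/2}+e^{-2x})\big).
\]
Since $H(+\infty)=0$, integration over $(x,\infty)$ gives
\[
H=\delta e^{-x}+O\big(\varepsilon(e^{-x/2}+e^{-2x})\big).
\]
Both remainders are $O(\varepsilon w)$. Subtract $q'$ and $q$ respectively, and apply \eqref{q}.
\end{proof}

The next lemma makes all the remainders integrable.

\begin{lem}\label{envelope}
The function $m=\max(f_n,\lambda)$ satisfies $w^3m\lesssim e^{-|x|/2}$.
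\end{lem}

\begin{proof}
Let $g$ be $f_n$ or $\lambda$. In both cases $g\le e^{-x}$, which settles the range $x\ge-3$.

The ratio $\Phi(s)/\phi(s)=\int_0^\infty e^{st-t^2/2}\,dt$ increases with $s$, so $\log\Phi$ is concave. Thus $\log f_n$ is concave by \eqref{exact}, and so is $\log\lambda=-x-e^{-x}$. By Lemma \ref{ratio}, the slope of $\log g$ at $-3$ is $e^3-1+o(1)$, which exceeds $9$ for large $n$. A concave function lies below its tangents, so
\[
g(x)\le e^{3}e^{9(x+3)}\qquad\text{for }x\le-3 .
\]
On this range $w^3$ is at most a constant times $e^{-6x}$, and the lemma follows.
\end{proof}

If $t$ lies between $0$ and $L(x)$, then $\lambda(x)e^t$ lies between $\lambda(x)$ and $f_n(x)$. For such $t$ the mean value theorem gives
\begin{equation}\label{mvt}
|\lambda e^t-\lambda|\le|t|\,m .
\end{equation}
This does not require $L(x)$ to be small.

\begin{lem}\label{density}
On the whole real line,
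\[
f_n-\lambda=\delta\lambda'+O(\varepsilon e^{-|x|/2})\quad\text{and}\quad F_n-\Lambda=\delta\lambda+O(\varepsilon e^{-|x|/2}).
\]
\end{lem}

\begin{proof}
By \eqref{mvt}, Lemma \ref{ratio} and $\delta^2\lesssim\varepsilon$,
\[
f_n-\lambda=\int_0^L\lambda e^t\,dt=\lambda L+O(L^2m)=\delta\lambda'+O(\varepsilon w^2m).
\]
Lemma \ref{envelope} now gives the first formula. The function $F_n-\Lambda-\delta\lambda$ vanishes at $\pm\infty$. The second formula therefore follows by integrating the first over $(-\infty,x)$ if $x\le0$, and over $(x,\infty)$ if $x>0$.
\end{proof}

\section{Proof of Theorem \ref{main}}

The density $\lambda$ increases from $0$ to $\lambda(0)=1/e$ and then decreases to $0$. Also, the substitution $s=e^{-x}$ gives $\int_{\mathbb R}e^{-kx}\lambda\,dx=k!$ for $k=0,1,2$. These two facts supply all the constants.

\subsection{Berry--Esseen bound}
By the second formula of Lemma \ref{density},
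\[
\sup_{x\in\mathbb R}|F_n-\Lambda|=\delta\sup_{x\in\mathbb R}\lambda+O(\varepsilon)=\frac\delta e+O(\varepsilon).
\]

\subsection{$W_1$ Wasserstein distance}
By the same formula,
\[
W_1(\mathcal L(Y_n),\Lambda)=\delta\int_{\mathbb R}\lambda\,dx+O(\varepsilon)=\delta+O(\varepsilon).
\]

\subsection{Total variation}
By the first formula of Lemma \ref{density},
\[
\|\mathcal L(Y_n)-\Lambda\|_{\rm TV}=\delta\int_{\mathbb R}|\lambda'|\,dx+O(\varepsilon)=\frac{2\delta}{e}+O(\varepsilon).
\]

\subsection{Kullback--Leibler divergence}
Since $f_n-\lambda$ has integral zero, we may subtract it from the integrand $f_nL$. By \eqref{mvt} and Lemma \ref{ratio},
\begin{align*}
f_nL-f_n+\lambda=\int_0^Lt\,\lambda e^t\,dt&=\frac12L^2\lambda+O(|L|^3m)\\
&=\frac{\delta^2}{2}(e^{-x}-1)^2\lambda+O(\delta\varepsilon w^3m).
\end{align*}
Integrating with the help of Lemma \ref{envelope}, we obtain
\[
D_{\rm KL}(\mathcal L(Y_n)|\Lambda)=\frac{\delta^2}{2}(2-2+1)+O(\delta\varepsilon)=\frac{\delta^2}{2}+O(\delta\varepsilon).
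\]

\subsection{Fisher information}
By \eqref{mvt} with $t=L$ and Lemma \ref{ratio},
\[
(L')^2f_n=(L')^2\lambda+O\big((L')^2|L|\,m\big)=\delta^2e^{-2x}\lambda+O(\delta\varepsilon w^3m).
\]
Lemma \ref{envelope} then yields
\[
I(\mathcal L(Y_n)|\Lambda)=\frac{\delta^2}{4}\int_{\mathbb R}e^{-2x}\lambda\,dx+O(\delta\varepsilon)=\frac{\delta^2}{2}+O(\delta\varepsilon).
\]

Inserting \eqref{sizes} into these five estimates proves Theorem \ref{main}. \qed

\section{Other scaling and centering constants}

The norming constants enter the proof through the quadratic polynomial $q$. Changing them changes this polynomial, and its leading part determines all five rates.

\begin{thm}\label{general}
Let $X_{(n)}$ be as in Theorem \ref{main}. Suppose that $\alpha_n\sim\sqrt{2\log n}$ and $\beta_n-\alpha_n\to0$. Set $Z_n=\alpha_n(X_{(n)}-\beta_n)$ and
\[
q_n(x)=\log\frac{\alpha_n}{n\phi(\beta_n)}+\Big(\frac{\beta_n}{\alpha_n}-1\Big)x+\frac{x^2}{2\alpha_n^2}.
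\]
Assume that, for some positive sequence $\delta_n\to0$, the coefficients of $q_n/\delta_n$ converge to those of a polynomial $Q$. Then, with $R=Q+Q'+Q''$,
\begin{align*}
\delta_n^{-1}\sup_{x\in\mathbb R}|\mathbb P(Z_n\le x)-\Lambda(x)|&\longrightarrow\sup_{x\in\mathbb R}|R|\lambda;\\
\delta_n^{-1}W_1(\mathcal L(Z_n),\Lambda)&\longrightarrow\int_{\mathbb R}|R|\lambda\,dx;\\
\delta_n^{-1}\|\mathcal L(Z_n)-\Lambda\|_{\rm TV}&\longrightarrow\int_{\mathbb R}|e^{-x}R-Q|\lambda\,dx;\\
\delta_n^{-2}D_{\rm KL}(\mathcal L(Z_n)|\Lambda)&\longrightarrow\frac12\int_{\mathbb R}Q^2\lambda\,dx;\\
\delta_n^{-2}I(\mathcal L(Z_n)|\Lambda)&\longrightarrow\frac14\int_{\mathbb R}(e^{-x}Q+Q')^2\lambda\,dx.
\end{align*}
\end{thm}

\begin{proof}
We use the notation of Section 2 for $Z_n$, with $a=\alpha_n$, $u=\beta_n+x/a$, $q=q_n$ and $\delta=\delta_n$. Implied constants may now depend on the given sequences. The definition of $q_n$ makes \eqref{exact} hold.

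Let $\varepsilon$ be $\delta^2+1/n$ plus the largest absolute value of a coefficient of $q-\delta Q$. Convergence of the coefficient of $x^2$ forces $a^{-2}\lesssim\delta$, so $\varepsilon=o(\delta)$. In place of \eqref{q} we have
\[
|q-\delta Q|+|q'-\delta Q'|\lesssim\varepsilon(1+x^2).
\]
Moreover, $q=\kappa+(u-a)^2/2$, where $\kappa=q(0)-(\beta_n-\alpha_n)^2/2\to0$. So $q\ge-1$ for large $n$, and $e^{-q}-1=-q+O(q^2)$ still holds. The inequalities \eqref{two} and $f_n\le e^{-x}$ also hold, by the same proofs, with an extra factor $e^{-\kappa}\le2$ on the right.

Identity \eqref{key} now gives $H'=-\delta e^{-x}Q+O(\varepsilon(e^{-x/2}+e^{-2x}))$. Since $R-R'=Q$, we have $\int_x^\infty e^{-y}Q(y)\,dy=e^{-x}R(x)$. With $S=e^{-x}R-Q$, it follows that
\[
L'=-\delta(e^{-x}Q+Q')+O(\varepsilon w),\qquad L=\delta S+O(\varepsilon w).
\]
Both are $O(\delta w)$, so Lemma \ref{envelope} holds as before. As $\lambda S=(\lambda R)'$, the proof of Lemma \ref{density} gives
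\[
f_n-\lambda=\delta\lambda S+O(\varepsilon e^{-|x|/2}),\qquad F_n-\Lambda=\delta\lambda R+O(\varepsilon e^{-|x|/2}).
\]
The computations of Section 3 then yield the five limits, the fourth in the form $\frac12\int S^2\lambda\,dx$. This equals $\frac12\int Q^2\lambda\,dx$ because $(S^2-Q^2)\lambda=(e^{-x}R^2\lambda)'$.
\end{proof}

The last equality of integrals is an instance of the hazard rate identity of Efron and Johnstone \cite{EJ}.

\begin{rmk}
The classical constants \eqref{classical} correspond to $Q=1$. The modified centering $\beta_n=b_n-(c^2-2c)/(2a_n^3)$ of \cite[Section 4]{LMT}, with $\alpha_n=a_n$, corresponds to $Q=1-x$ and $\delta_n=\log\log n/(4\log n)$.
\end{rmk}

\begin{rmk}
Hall's constants are $\alpha_n=\beta_n>0$ with $2\pi\beta_n^2e^{\beta_n^2}=n^2$. Here $q_n=x^2/(2\beta_n^2)$, so we may take $Q=x^2$ and $\delta_n=1/(4\log n)$. In particular,
\[
D_{\rm KL}(\mathcal L(Z_n)|\Lambda)\sim\frac{1}{32(\log n)^2}\int_{\mathbb R}x^4\lambda\,dx,\qquad \int_{\mathbb R}x^4\lambda\,dx=\Gamma^{(4)}(1)\approx23.56 .
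\]
The proof of \cite[Theorem 3]{LMT}, which works with this norming, arrives at $d_4\approx30.8$ instead. The difference is accounted for by the cross term $-x^2(x^2+2x+2)e^{-x}\lambda/(4\beta_n^4)$, which is missing from the second-order expansion of the density there.
\end{rmk}

\end{document}
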